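\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sum}{Sum}
\DeclareMathOperator{\spn}{span}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Degenerate Increments in the Crisanti--Sommers Formula\\ for Spherical Spin Glasses with Vector Spins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
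We study the increments of the matrix paths that minimize the Crisanti--Sommers functional for constrained copies of even spherical spin glasses. We assume that every copy has an interaction of degree at least four. We show that the copies form nested clusters on which the path has rank one, and that the rank of an increment between points of the support is the number of clusters that move. If no two moving copies share a cluster, a degenerate increment forces the derivatives of the free energy to vanish across a cut of the constraint. Nontrivial clusters can persist on open sets of constraints. For identical copies and constraints with constant row sums, we find the low temperature threshold at which all copies merge. For pure $p$-spin copies without field, we compute the free energy on an explicit open set of parameters.
\end{abstract}

\section{Introduction}

Crisanti and Sommers \cite{CS} found a variational formula for the free energy of spherical spin glasses, which was proved by Talagrand \cite{Ta} and W.-K.~Chen \cite{WKC}. Several copies of a spin glass with prescribed mutual overlaps were considered by Franz, Parisi and Virasoro \cite{FPV}. For spherical copies, Panchenko and Talagrand \cite{PT} proved an upper bound on the free energy. Ko proved that it is sharp \cite{Ko1} and put it in Crisanti--Sommers form \cite{Ko2}.

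The order parameter in this formula is a monotone path of matrices. The main obstacle in \cite{Ko2} is that its increments might lie on the boundary of the positive semidefinite cone. A barrier is used there to avoid the boundary, and whether the increments are in fact positive definite is left undecided \cite[Remark 3]{Ko2}. In this paper we ask which parts of the boundary can be reached: \emph{which subspaces can be the range of an increment of a minimizer?}

Degenerate increments do occur, but they are rigid. If every copy has an interaction of degree at least four, the range of an increment always has a basis of vectors with disjoint supports. These supports arrange the copies in a forest, for every positive definite constraint, ultrametric or not. We also determine, in several natural cases, the constraints for which copies stay together along the whole optimal path.

Minimizers of the vector functional were first studied by Auffinger and Zhou \cite{AZ}. H.-B.~Chen \cite{HBC} has extended the free energy formula to non-convex spherical vector models, and the multi-species formula and the uniqueness of its optimizer are treated in \cite{CIM}. The results closest to ours concern simultaneous symmetry breaking. Bates and Sohn \cite{BS}, for spherical multi-species models, and Chen and Mourrat \cite{CM}, for vector spins with a product reference measure, give conditions on the interaction under which growth of the path in one direction forces growth in others. We follow them in reading the increments from a critical point equation. Our aim is to describe what happens when growth does not spread to all directions, which for constrained copies depends on the constraint as well as the interaction.

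\subsection{The Limit of the Free Energy and the Crisanti--Sommers Formula}

Fix $n\geq2$. For even $p\geq 2$ and $j\leq n$, let $\beta_p(j)\geq0$ satisfy $\sum_p2^p\beta_p(j)^2<\infty$, and let $h\in\R^n$. Throughout the paper we assume that
\begin{equation}\label{eq:assume}
\text{for every $j\leq n$ there is a $p\geq4$ with $\beta_p(j)>0$.}
\end{equation}
A configuration $\sigma$ is an $n\times N$ matrix whose rows $\sigma(j)$ lie on the sphere of radius $\sqrt N$. Its energy is
\[
H_N(\sigma)=\sum_{j\leq n}\Big(\sum_p\frac{\beta_p(j)}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}g_{i_1,\dots,i_p}\sigma_{i_1}(j)\cdots\sigma_{i_p}(j)+h_j\sum_{i\leq N}\sigma_i(j)\Big),
\]
where the $g_{i_1,\dots,i_p}$ are independent standard Gaussians. A \emph{constraint} is a positive definite $n\times n$ matrix $Q$ with unit diagonal. With $\lambda_N$ the uniform probability measure on the sphere, set
\[
F(Q)=\lim_{\eps\to0}\lim_{N\to\infty}\frac1N\E\log\int_{\|\sigma\sigma^\T/N-Q\|_\infty\leq\eps}e^{H_N(\sigma)}\,d\lambda_N^{\otimes n}(\sigma).
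\]

Let $\xi_{ij}(z)=\sum_p\beta_p(i)\beta_p(j)z^p$ and $\bxi(A)=(\xi_{ij}(A_{ij}))_{i,j}$, and define $\bxi'$ and $\bxi''$ entrywise in the same way. We write $\odot$ for the Hadamard product, $\Sum(A)$ for the sum of the entries, $\langle A,B\rangle=\tr(AB)$, and $\preceq$ for the positive semidefinite order.

Let $x(t)=\mu([0,t])$ for a probability measure $\mu$ on $[0,n]$, with support $\cS$ and $t_x=\max\cS$. Let $\Phi$ be a nondecreasing path of symmetric matrices with $\Phi(0)=0$, $\Phi(n)=Q$, $\tr\Phi(t)=t$ and $Q-\Phi(t_x)\succ0$. Put
\[
P=\Phi(t_x),\qquad D(t)=\int_t^nx(s)\Phi'(s)\,ds,\qquad L(t)=D(t)^{-1}.
\]
The Crisanti--Sommers functional is
\begin{equation}\label{eq:cs}
\sC(x,\Phi)=\frac12\Big(\int_0^nx\,\langle\bxi'(\Phi)+hh^\T,\Phi'\rangle\,dt+\log\det(Q-P)+\int_0^{t_x}\langle L,\Phi'\rangle\,dt\Big).
\end{equation}

\begin{theo}[{\cite[Theorem 3 and Proposition 1]{Ko2}}]\label{th:ko}
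For every constraint $Q$, we have $F(Q)=\inf_{x,\Phi}\sC(x,\Phi)$, and the infimum is attained.
\end{theo}

From now on $(x,\Phi)$ is an arbitrary minimizer. The functional only sees the values of $\Phi$ on $\cS$. By an \emph{increment} we therefore mean a matrix
\[
\Delta=\Phi(t)-\Phi(s),\qquad s\in\cS\cup\{0\},\quad t\in\cS,\quad s<t.
\]

\subsection{The Rank of the Increments}

Let $t\in\cS$. Copy $i$ is \emph{awake} at $t$ if $\Phi_{ii}(t)>0$. Two awake copies are \emph{fused} at $t$ if
\[
\Phi_{ij}(t)^2=\Phi_{ii}(t)\Phi_{jj}(t).
\]
This is an equivalence relation on the awake copies, and we call its classes the \emph{clusters} at $t$. On a cluster $C$, the matrix $\Phi(t)$ agrees with $a_Ca_C^\T$ for a vector $a_C\in\R^n$ with support $C$. Copy $i$ \emph{moves} in the increment $\Delta$ if $\Delta_{ii}>0$.

If $i$ and $j$ are fused at $t$, monotonicity shows that their $2\times2$ block at any earlier time is a multiple of their block at $t$. So at earlier times they are either fused or both not awake. Clusters can thus appear and split as $t$ grows, but they cannot merge.

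We call copies $i$ and $j$ \emph{similar} if, for some $\kappa>0$ and $\lambda\neq0$,
\begin{equation}\label{eq:similar}
h_j=\kappa\lambda h_i\quad\text{and}\quad\beta_p(j)=\kappa\lambda^p\beta_p(i)\quad\text{for all }p.
\end{equation}
For example, copies of one mixture with at least two terms, at inverse temperatures $b_j$, are similar exactly when $|h_i|/b_i=|h_j|/b_j$. Our main result is the following.

\begin{theo}\label{th:rank}
Let $\Delta=\Phi(t)-\Phi(s)$ be an increment. In each cluster at $t$, either all copies move or none does, and
\[
\ran\Delta=\spn\{a_C\mid C\text{ is a moving cluster at }t\}.
\]
In particular, the rank of $\Delta$ is the number of moving clusters. Moreover, fused copies are similar, and a copy with $h_j\neq0$ is awake at every point of $\cS$.
\end{theo}

The case $s=0$ says that $\Phi(t)$ is positive definite as soon as its $2\times2$ principal minors are positive. In general, an increment is degenerate if and only if two moving copies are fused or some copy is at rest. The second mechanism can be detected in the free energy.

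\begin{theo}\label{th:cut}
The free energy $F$ is a differentiable function of $(Q_{ij})_{i<j}$. Suppose that the increment $\Phi(t)-\Phi(s)$ is singular and that no two moving copies are fused at $t$. Then the set $\cA$ of moving copies is a nonempty proper subset of $\{1,\dots,n\}$, and
\[
\frac{\partial F}{\partial Q_{ij}}(Q)=0\quad\text{and}\quad\Phi_{ij}(t)=Q_{ij}\qquad\text{for all }i\in\cA,\ j\notin\cA.
\]
\end{theo}

\begin{cor}\label{cor:pd}
Join $i$ and $j$ by an edge if $\partial F/\partial Q_{ij}\neq0$. If this graph is connected and no two copies are similar, then every increment of every minimizer is positive definite. The edge between $i$ and $j$ is present whenever
\[
(Q^{-1})_{ij}^2>(\xi_{ii}'(1)+h_i^2)(\xi_{jj}'(1)+h_j^2).
\]
\end{cor}

\begin{rem}
Assumption \eqref{eq:assume} cannot be dropped. For identical pure $2$-spin copies without field, the problem is solved in an eigenbasis of $Q$ (see \cite{PT}), and the range of $P$ is a spectral subspace of $Q$.
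\end{rem}

\subsection{Constraints that Force Fusion}

Copies that are fused at $t_x$ make every increment degenerate. For genuine mixtures this is exceptional, except for a pair of twins.

\begin{theo}\label{th:generic}
Suppose that every copy has at least two nonzero coefficients $\beta_p(j)$. Exclude the case where $n=2$, $|h_1|=|h_2|$ and $\beta_p(1)=\beta_p(2)$ for all $p$. Then $P$ is zero or positive definite for all constraints $Q$ outside a finite union of proper affine subspaces of $\R^{n(n-1)/2}$.
\end{theo}

For identical copies the exceptional constraints have a combinatorial description. Given a partition of $\{1,\dots,n\}$ with fewer than $n$ blocks, let $V$ be the space of vectors that are constant on each block. The partition is \emph{equitable} if $QV=V$. This means that, for every block $C$, the sum $\sum_{j\in C}Q_{ij}$ depends only on the block of $i$. No permutation symmetry of $Q$ is required. For an equitable partition, let $\eps$ be the largest eigenvalue of $Q$ on $V^\perp$.

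\begin{theo}\label{th:equitable}
Suppose that all copies have the same field and the same mixture $\xi_{ij}=\xi$.
\begin{enumerate}
\item[(a)] If $\ran P=V$, then the partition is equitable.
\item[(b)] If the partition is equitable and $\eps^2(\xi''(1)+\xi'''(1))<1$, then $\ran P\subseteq V$.
\item[(c)] Let $\xi=\beta^2\xi_0$ and $\delta>0$. There is a $\beta_0=\beta_0(\xi_0,n,\delta)$ such that the following holds for $\beta\geq\beta_0$. Let $Q$ have constant row sums, and take the partition with one block. If $\eps^2\xi''(1)<1$, then $P$ is a positive multiple of $\one\one^\T$. If $\eps^2\xi''(1)>1+\delta$, then $P$ is not a multiple of $\one\one^\T$.
\end{enumerate}
\end{theo}

When $n=2$, every constraint has constant row sums and $\eps=1-Q_{12}$. Two identical copies at low temperature are therefore fused on an interval of constraints, with a transition at $1-Q_{12}\sim\xi''(1)^{-1/2}$.

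In a pure model, \eqref{eq:similar} does not determine $|\lambda|$. The vector $a_C$ can then adapt to the constraint, and fusion holds on open sets for every $n$. Let $F_p(b)$ be the limiting free energy of one pure $p$-spin model without field at inverse temperature $b$.

\begin{theo}\label{th:pure}
Let $h=0$, and let the copies be pure $p$-spin models, $p\geq4$ even, at inverse temperatures $b_1,\dots,b_n>0$. Suppose that the two largest singular values $s_1,s_2$ of $Q\diag(b_1,\dots,b_n)$ satisfy $p\sqrt{p-1}\,s_1s_2<1$. Then $\rank P\leq1$ and
\[
F(Q)=\frac12\log\det Q+\frac12\sum_{i,j}b_ib_jQ_{ij}^p+F_p(b_*)-\frac{b_*^2}2,\qquad b_*=\max_{a^\T Q^{-1}a=1}\sum_jb_ja_j^p.
\]
If $F_p(b_*)<b_*^2/2$, then $P$ has rank one and its range is spanned by a maximizing vector $a$.
\end{theo}

The hypothesis holds at any given temperatures when $Q$ is close enough to $\one\one^\T$. For $n=2$ it reads $p\sqrt{p-1}\,b_1b_2(1-Q_{12}^2)<1$.

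\begin{rem}
The situation of Theorem~\ref{th:cut} does occur. In Theorem~\ref{th:pure}, take $n=2$, $Q=I$, $b_1$ large and $b_2$ small. Then $a=\pm e_1$, so the second copy is at rest.

Clusters can also split. Take two identical copies, and let $Q_{12}=\rho>0$ lie in the support of the one-copy minimizer $x_1$. This constraint has no free energy cost \cite{Su}. Following \cite{FPV}, let $\Phi(2q)$ have diagonal entries $q$ and off-diagonal entries $\min(q,\rho)$. Let $x(2q)$ be $x_1(q)/2$ for $q<\rho$ and $x_1(q)$ for $q\geq\rho$. Then \eqref{eq:cs} is twice the one-copy value, so this pair is a minimizer. Its increments have rank one below $\rho$ and rank two above $\rho$. We do not characterize the constraints for which similar copies are fused only before $t_x$.
\end{rem}

\subsection{Outline of the Paper}

Variations that preserve monotonicity only give inequalities, or equivalently an equation with a positive semidefinite multiplier. In Section~\ref{sec:crit} we show that this multiplier vanishes even when the increments are degenerate, so that no barrier is needed.

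In Section~\ref{sec:range} we compare ranks in the resulting equation. One side has the rank of the increment. The other side is a Hadamard product with the increment, whose rank is strictly larger unless the range splits over clusters. This gives Theorem~\ref{th:rank}.

In Section~\ref{sec:cut} we show that a block structure of $L(t)$ persists up to $t_x$, which gives Theorem~\ref{th:cut}. Theorems~\ref{th:generic}--\ref{th:pure} are proved in Section~\ref{sec:top}. Appendix~\ref{app} contains two facts about Hadamard products.

\section{The Critical Point Equations}\label{sec:crit}

In this section we derive the conditions satisfied by a minimizer. Note that $L'=xL\Phi'L$. Define
\[
K(t)=\bxi''(\Phi(t)),\qquad\Psi(t)=hh^\T+\bxi'(\Phi(t))-\int_0^tL\Phi'L\,ds.
\]
By the Schur product theorem, $K(t)$ is positive semidefinite and nondecreasing.

\begin{lem}\label{lem:crit}
We have $\Psi(t)=0$ for all $t\in\cS$.
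\end{lem}

The matrix $\Psi$ appears in \cite[Section 4]{Ko2}. Related identities are stated for the Parisi form in \cite[Lemmas 10 and 11]{AZ} and proved for multi-species models in \cite{BS}. We give a direct proof that makes no assumption on the rank or smoothness of the path.

\subsection{Variations of the Path}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
Extend $x$ and $\Phi$ by zero to $[-1,0)$. Integration by parts gives
\begin{equation}\label{eq:cs2}
\begin{split}
2\sC={}&\Sum\bxi(Q)+\langle hh^\T,Q\rangle-\int\big(\Sum\bxi(\Phi)+\langle hh^\T,\Phi\rangle\big)\,d\mu\\
&+\log\det(Q-\Phi(t_x))+\int_{-1}^{t_x}\langle L,\Phi'\rangle\,dt,
\end{split}
\end{equation}
where $D(t)=Q-x(t)\Phi(t)-\int_{(t,t_x]}\Phi\,d\mu$. This expression is unchanged if the path is reparametrized by its trace and $\mu$ is pushed forward. Hence $\Phi$ minimizes it among all nondecreasing Lipschitz paths on $[-1,t_x]$ that start at $0$ and end strictly below $Q$.

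Let $\Theta$ be Lipschitz with $\Theta(-1)=0$. The derivative of the second line of \eqref{eq:cs2} in the direction $\Theta$ is
\[
-\langle L(t_x),\Theta(t_x)\rangle+\int\langle L,\Theta'\rangle\,dt+\int\langle xL\Phi'L,\Theta\rangle\,dt+\int\Big\langle L\Phi'L,\int_{(t,t_x]}\Theta\,d\mu\Big\rangle dt.
\]
The first three terms cancel. By Fubini's theorem, the derivative of $2\sC$ is
\[
-\int\langle\Psi,\Theta\rangle\,d\mu=\int_{-1}^{t_x}\langle\Gamma,\Theta'\rangle\,dt,\qquad\Gamma(t):=-\int_{(t,t_x]}\Psi\,d\mu.
\]
Every $\Theta$ with $\Theta'\succeq0$ is an admissible direction. Since $\Gamma$ is right continuous, $\Gamma(t)\succeq0$ for all $t$. The direction $\Theta=-\Phi$ is also admissible, so $\int\langle\Gamma,\Phi'\rangle\,dt\leq0$. It follows that $\Gamma\Phi'=0$ almost everywhere.

Now consider $g=\langle D\Gamma D,\Psi\rangle$. The paths $D$ and $\Psi$ are Lipschitz, and $d\Gamma=\Psi\,d\mu$. Almost everywhere we have $\Gamma D'=-x\Gamma\Phi'=0$ and $\langle D\Gamma D,L\Phi'L\rangle=\langle\Gamma,\Phi'\rangle=0$. The product rule therefore gives
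\[
dg=\tr\big((D\Psi)^2\big)\,d\mu+\langle D\Gamma D,K\odot\Phi'\rangle\,dt.
\]
Both terms are nonnegative. On the other hand, $g(-1)=\langle (D\Gamma D)(-1),hh^\T\rangle\geq0$ and $g(t_x)=0$. Thus $\tr((D\Psi)^2)=0$ for $\mu$-almost every $t$. Since $D\succ0$ and $\Psi$ is symmetric and continuous, $\Psi$ vanishes on $\cS$.
\end{proof}

\subsection{Two Inequalities at the Top of the Support}

Write $\Xi=hh^\T+\bxi'(P)$. A traced form of the next inequality is used in \cite[Section 4]{Ko2}. The integrand $L\Phi'L$ is not monotone in $L$, so our proof relies on the monotonicity of $x$.

\begin{lem}\label{lem:lower}
We have $\Xi\succeq(Q-P)^{-1}-Q^{-1}$. Equivalently,
\begin{equation}\label{eq:lower}
Q\,\Xi\,Q\succeq P+P(Q-P)^{-1}P.
\end{equation}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:crit}, $\Xi=\int_0^{t_x}L\Phi'L\,dt$. We bound this integral for any distribution function $x$ equal to $1$ on $[t_x,n]$. By approximation in $L^1$, we may assume that $x$ is a step function. For $u\geq0$ let
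\[
Y(t,u)=L^{1/2}Z(I+uZ)^{-1}L^{1/2},\qquad Z=L^{1/2}\Phi L^{1/2},
\]
with all matrices evaluated at $t$. This is nonincreasing in $u$. It equals $L\Phi L$ for $u=0$, and $u^{-1}(L-(D+u\Phi)^{-1})$ for $u>0$. On an interval where $x=u$, the matrix $D+u\Phi$ is constant, so $\partial_tY(t,u)=L\Phi'L$. At the jumps of $x$, the matrix $Y(t,x(t))$ can only decrease. Since $Y(0,u)=0$,
\[
\int_0^{t_x}L\Phi'L\,dt\succeq Y(t_x,1)=(Q-P)^{-1}-Q^{-1}.
\]
Multiplying on both sides by $Q=(Q-P)+P$ gives \eqref{eq:lower}.
\end{proof}

\begin{lem}\label{lem:upper}
If $0\preceq Y\prec Q-P$ and $L=(Q-P)^{-1}$, then
\begin{equation}\label{eq:upper}
\Sum\big(\bxi(P+Y)-\bxi(P)\big)-\langle\bxi'(P),Y\rangle\leq-\log\det(I-LY)-\tr(LY).
\end{equation}
In particular, $\langle Y,K(t_x)\odot Y\rangle\leq\tr((LY)^2)$ for all $Y\succeq0$.
\end{lem}

\begin{proof}
We vary $x$ as in \cite[Section 4]{Ko2}. The value of $\sC$ does not depend on the path after $t_x$, so we let it run linearly from $P$ to $\Phi(t_1)=P+Y$. Formula \eqref{eq:cs} remains valid with $t_1$ and $\Phi(t_1)$ in place of $t_x$ and $P$.

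Put $f(r)=\int_0^r\langle\Psi,\Phi'\rangle\,dt$. For $r\in[0,t_1]$, the derivative of $2\sC$ along the segment from $\mu$ to $\delta_r$ is
\[
\int_0^{t_1}\big(1_{t\geq r}-x(t)\big)\langle\Psi,\Phi'\rangle\,dt=\int f\,d\mu-f(r).
\]
This is nonnegative, so $f$ attains its maximum at every point of $\cS$. In particular $f(t_1)\leq f(t_x)$. By Lemma~\ref{lem:crit}, at the point $P+\theta Y$ of the path we have
\[
\Psi=\bxi'(P+\theta Y)-\bxi'(P)-(Q-P-\theta Y)^{-1}+L.
\]
Pairing with $Y$ and integrating over $\theta\in[0,1]$ gives \eqref{eq:upper}. The last claim is the second order term of \eqref{eq:upper} at $Y=0$.
\end{proof}

\subsection{Variations of the Constraint}

Let $\Lambda=(Q-P)^{-1}+\bxi'(Q)-\bxi'(P)$. This is the Lagrange multiplier of \cite[Section 3]{Ko2} without its barrier term.

\begin{lem}\label{lem:force}
The function $F$ is differentiable, and $\partial F/\partial Q_{ij}=\Lambda_{ij}$ for $i<j$.
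\end{lem}

\begin{proof}
Let $E$ be small and symmetric with zero diagonal. Replace $Q$ by $Q+E$ in \eqref{eq:cs2}, keeping $\mu$ and the path on $[-1,t_x]$. This adds $E$ to $D(t)$. Since $\Psi(t_x)=0$,
\begin{equation}\label{eq:tangent}
F(Q+E)\leq F(Q)+\tfrac12\langle\Lambda,E\rangle+O(\|E\|^2).
\end{equation}
It suffices to show that $F$ is also touched from below at $Q$ by a smooth function.

Let $U$ be uniform on the $n\times N$ matrices with $UU^\T=NI$. For $n\times n$ matrices $A$ whose rows have norm less than $1.2$, set
\[
f_N(A)=\frac1N\E\log\int e^{H_N(AU)}\,dU.
\]
By the Sudakov--Fernique inequality, the injective norm of the tensor $(g_{i_1,\dots,i_p})$ has mean at most $p\sqrt N$. Also $\sum_pp^3(1.2)^p\beta_p(j)<\infty$. Hence the first two derivatives of $H_N(AU)/N$ in $A$ are bounded, uniformly in $A$ and $U$, by a random variable whose mean is bounded in $N$. The $f_N$ are therefore uniformly Lipschitz. By H\"older's inequality, $f_N(A)+c\tr(AA^\T)$ is convex for a constant $c$ independent of $N$. Let $f$ be a subsequential limit of $f_N$.

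Under $\lambda_N^{\otimes n}$, the off-diagonal entries of $R=\sigma\sigma^\T/N$ have density $e^{o(N)}(\det R)^{(N-n-1)/2}$, and given $R$ the configuration has the law of $R^{1/2}U$ (see \cite[Lemmas 6.1 and 6.2]{HBC}). With the bound on the first derivative, this gives
\[
F(Q)=\tfrac12\log\det Q+f(Q^{1/2}).
\]
The function $f$ is touched from below by a paraboloid at each point, and $Q\mapsto Q^{1/2}$ is smooth. Together with \eqref{eq:tangent}, this proves the lemma.
\end{proof}

\section{The Range of an Increment}\label{sec:range}

In this section we prove Theorem~\ref{th:rank}. Fix $t\in\cS$ with $t>0$, and write $\Phi(t)$ as the Gram matrix of vectors $v_1,\dots,v_n$. Then $K(t)$ is the Gram matrix of
\begin{equation}\label{eq:w}
w_i=\bigoplus_p\sqrt{p(p-1)}\,\beta_p(i)\,v_i^{\otimes(p-2)}.
\end{equation}
By \eqref{eq:assume}, $w_i\neq0$ when $i$ is awake. We divide the indices with $w_i\neq0$ into \emph{parallel classes}, according to the line spanned by $w_i$. Fix a vector $c\in\ran K(t)$ with $c_i\neq0$ whenever $w_i\neq0$. Within a parallel class, $w_j=(c_j/c_i)w_i$.

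\begin{lem}\label{lem:range}
Let $\Delta=\Phi(t)-\Phi(s)$ be an increment with range $V$. Then $V$ is invariant under the coordinate projection onto each parallel class, and
\begin{equation}\label{eq:range}
L(r)V=\ran(K(t)\odot\Delta)=\diag(c)V\qquad\text{for all }r\in[s,t].
\end{equation}
If $s=0$, then $h\in\diag(c)V$. The parallel classes that contain an awake copy are exactly the clusters at $t$.
\end{lem}

\subsection{Comparing Ranks}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
Lemma~\ref{lem:crit} gives
\begin{equation}\label{eq:incr}
M\odot\Delta+1_{s=0}\,hh^\T=\int_s^tL\Phi'L\,dr,\qquad M:=\int_0^1\bxi''(\Phi(s)+\theta\Delta)\,d\theta.
\end{equation}
We have $\theta\Phi(t)\preceq\Phi(s)+\theta\Delta\preceq\Phi(t)$. Applying the Schur product theorem to each term of $\bxi''$ shows that $M$ and $K(t)$ have the same kernel. By Proposition~\ref{prop:rank}, $M\odot\Delta$ and $K(t)\odot\Delta$ have the same range, and its dimension is at least $\dim V$.

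By monotonicity, $\ran\Phi'(r)\subseteq V$ for almost every $r\in[s,t]$. Hence $D(r)-D(t)$ has range in $V$, and $D(r)L(t)V\subseteq V$. This means that $L(r)V=L(t)V$ for all $r\in[s,t]$. So the right side of \eqref{eq:incr} has range in $L(t)V$, a space of dimension $\dim V$.

Both terms on the left of \eqref{eq:incr} are positive semidefinite. It follows that $\ran(K(t)\odot\Delta)=L(t)V$, and that this space contains $h$ if $s=0$. We are now in the equality case of Proposition~\ref{prop:rank}, which gives the invariance of $V$ and \eqref{eq:range}.

Let $i$ be awake, and let $w_j$ be a nonzero multiple of $w_i$. A component of \eqref{eq:w} with $p\geq4$ and $\beta_p(i)>0$ shows that $v_j$ is a nonzero multiple of $v_i$. So $i$ and $j$ are fused. Conversely, let $i$ and $j$ be awake and in different parallel classes. By the case $s=0$, the range of $\Phi(t)$ contains a vector $y$ with $y_i\neq0=y_j$. Since $y=(\langle v_k,z\rangle)_k$ for some $z$, the vectors $v_i$ and $v_j$ are not parallel.
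\end{proof}

\subsection{Summary of the Proof}

\begin{proof}[Proof of Theorem~\ref{th:rank}]
We have $V\subseteq\ran\Phi(t)$. The vectors of $V$ therefore vanish on copies that are not awake, and the projection of $V$ onto a cluster $C$ is $\{0\}$ or $\R a_C$. In the first case no copy of $C$ moves, and in the second case all of them do. By Lemma~\ref{lem:range}, $V$ is the direct sum of these projections.

Let $i$ and $j$ lie in a cluster $C$, and write $a=a_C$. Then $v_j=(a_j/a_i)v_i$ and $w_j=(c_j/c_i)w_i$. By Lemma~\ref{lem:range} with $s=0$, the restriction of $h$ to $C$ is a multiple of $\diag(c)a$. Thus
\[
\frac{\beta_p(j)a_j^{p-2}}{c_j}=\frac{\beta_p(i)a_i^{p-2}}{c_i}\quad\text{for all }p,\qquad\frac{h_j}{c_ja_j}=\frac{h_i}{c_ia_i}.
\]
This is \eqref{eq:similar} with
\begin{equation}\label{eq:ratios}
\lambda=a_i/a_j,\qquad\kappa\lambda^2=c_j/c_i.
\end{equation}
Here $\kappa>0$ because $p$ is even and the coefficients are nonnegative.

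Finally, $h\in\diag(c)\ran\Phi(t)$ shows that $h$ vanishes on copies that are not awake at $t>0$. If $0\in\cS$, then $hh^\T=\Psi(0)=0$.
\end{proof}

\section{Copies at Rest}\label{sec:cut}

In this section we prove Theorem~\ref{th:cut}. For a nonempty set $\cA$ of copies, let $J$ be the diagonal matrix with entries $1$ on $\cA$ and $-1$ elsewhere. A matrix commutes with $J$ exactly when its entries between $\cA$ and its complement vanish.

\begin{lem}\label{lem:propagate}
Let $t\in\cS$, and let $\cA$ be a union of clusters at $t$. If $L(t)$ commutes with $J$, then so do $L(t_x)$ and $P-\Phi(t)$.
\end{lem}

A \emph{gap} is an interval $(s,b)$ that is disjoint from $\cS$ and has both endpoints in $\cS$. We may assume that $\Phi$ is affine on each gap, since this changes neither $\sC$ nor the values of $\Phi$ and $D$ on $\cS$. Clusters cannot merge, so $\cA$ is a union of clusters at all later points of $\cS$. By Theorem~\ref{th:rank}, the range of every increment after $t$ is invariant under $J$.

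Let $\tau\geq t$ be the largest point of $\cS$ such that $\Phi'$ commutes with $J$ almost everywhere on $[t,\tau]$. Then $D(\tau)$ commutes with $J$, and it suffices to prove that $\tau=t_x$. We suppose that $\tau<t_x$. In the next two subsections, $D$, $L$ and $K$ without an argument are evaluated at $\tau$.

\subsection{Crossing a Gap}\label{sub:gap}

Suppose that $(\tau,b)$ is a gap. We use Krasnosel'skii's uniqueness argument for concave monotone maps \cite{Kr}. Let $\Delta=\Phi(b)-\Phi(\tau)$, and let $u>0$ be the value of $x$ on the gap. Equation \eqref{eq:incr} reads $uM\odot\Delta=L(b)-L$, while $D(b)=D-u\Delta$. So $\Delta$ is a fixed point of
\[
G(Z)=u^{-1}\big(D-(L+uM\odot Z)^{-1}\big),\qquad Z\succeq0.
\]
The map $G$ is monotone and $G(JZJ)=JG(Z)J$. Hence $J\Delta J$ is a fixed point as well, and it has the same range as $\Delta$.

Let $\lambda$ be the least number with $J\Delta J\preceq\lambda\Delta$. With $Y=uD^{1/2}(M\odot\Delta)D^{1/2}$, we have
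\[
G(\lambda\Delta)=u^{-1}D^{1/2}\lambda Y(I+\lambda Y)^{-1}D^{1/2}.
\]
Suppose that $\lambda>1$, and let $y$ be the smallest positive eigenvalue of $Y$. Then
\[
J\Delta J=G(J\Delta J)\preceq G(\lambda\Delta)\preceq\lambda\,\frac{1+y}{1+\lambda y}\,\Delta,
\]
which contradicts the choice of $\lambda$. Therefore $J\Delta J\preceq\Delta$. The traces agree, so $J\Delta J=\Delta$, and $\Phi'$ commutes with $J$ on $(\tau,b)$.

\subsection{Crossing a Limit Point}\label{sub:limit}

Suppose now that there are points $b\in\cS$ decreasing to $\tau$. Put $\Delta=\Phi(b)-\Phi(\tau)$ and $\delta=b-\tau=\tr\Delta$. For small $\delta$, the space $V=\ran\Delta$ does not depend on $b$. Let $\mathbb S(V)$ be the space of symmetric matrices with range in $V$, and define
\[
T(Z)=D(K\odot Z)D.
\]
This map preserves the order $\preceq$. It maps $\mathbb S(V)$ into itself, by \eqref{eq:range} and $K\preceq K(b)$. It is self-adjoint for the inner product $\tr(LZLZ')$. We study it by Perron--Frobenius arguments for positive maps, in the spirit of \cite{EH}. Constants $C$ below do not depend on $b$.

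\medskip\noindent(a) \emph{The spectral radius of $T$ on $\mathbb S(V)$ is at most $1$.} Let $y\in\R^n$ and $z=Ly$. For $r\in[\tau,b]$,
\[
L(r)y=z+L(r)E(r)z,\qquad 0\preceq E(r):=D-D(r)\preceq\Delta.
\]
In particular $|E(r)z|^2\leq\delta\,z^\T\Delta z$. Minkowski's inequality gives
\[
\Big(\int_\tau^by^\T L(r)\Phi'(r)L(r)y\,dr\Big)^{1/2}\leq(1+C\delta)(z^\T\Delta z)^{1/2}.
\]
Since $K\preceq M$, equation \eqref{eq:incr} now yields $T(\Delta)\preceq(1+C\delta)^2\Delta$. Every element of $\mathbb S(V)$ lies between two multiples of $\Delta$, so the spectral radius is at most $(1+C\delta)^2$. We let $\delta\to0$.

Consequently the quadratic form $q(Z)=\tr((LZ)^2)-\langle Z,K\odot Z\rangle$ is nonnegative on $\mathbb S(V)$, and it vanishes exactly on the fixed points of $T$.

\medskip\noindent(b) \emph{If $Z\in\mathbb S(V)$, $T(Z)=Z$ and $JZJ=-Z$, then $Z=0$.} Write $Z=Z_+-Z_-$, where $L^{1/2}Z_\pm L^{1/2}$ are the positive and negative parts of $L^{1/2}ZL^{1/2}$. Then $Z_\pm\in\mathbb S(V)$, $Z_+LZ_-=0$ and $JZ_+J=Z_-$. In the identity
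\[
0=q(Z)=q(Z_+)+q(Z_-)+2\langle Z_+,K\odot Z_-\rangle
\]
all three terms are nonnegative. So $Z_+$ is a fixed point, that is, $Z_+=DYD$ with $Y=K\odot Z_+$.

Let $B=\{i\mid K_{ii}>0\}$. The matrix $Y$ vanishes outside $B\times B$. Hence $(Z_+)_{BB}=D_{BB}Y_{BB}D_{BB}$ has the same rank as $Y_{BB}=K_{BB}\odot(Z_+)_{BB}$. By Proposition~\ref{prop:rank}, $\ran Y$ is invariant under the projection onto each parallel class of $K$. By Lemma~\ref{lem:range}, $\cA$ is a union of such classes. Thus $\ran Y$ is invariant under $J$, and so is $\ran Z_+=D\ran Y$. It follows that $Z_+$ and $Z_-$ have the same range. Since $Z_+LZ_-=0$, both are zero.

\medskip\noindent(c) \emph{For small $\delta$, $\Phi'$ commutes with $J$ almost everywhere on $[\tau,b]$.} For almost every $r\in[\tau,b]$,
\begin{equation}\label{eq:pointwise}
K_r\odot\Phi'(r)=L(r_-)\Phi'(r)L(r_+).
\end{equation}
For $r\in\cS$ this holds with $r_\pm=r$ and $K_r=K(r)$, because the Lipschitz function $\Psi$ vanishes on $\cS$. For $r$ in a gap $(r_-,r_+)$, it follows from \eqref{eq:incr} with $K_r=M$. As $\delta\to0$, we have $K_r\to K$ and $L(r_\pm)\to L$ uniformly.

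Write $Z^\circ=Z-JZJ$. Let $m$ and $\eta$ be the essential suprema of $\|\Phi'(r)^\circ\|$ and $\|L(r)^\circ\|$ on $[\tau,b]$. Subtracting from \eqref{eq:pointwise} its conjugate by $J$ gives
\[
\big\|K\odot\Phi'(r)^\circ-L\,\Phi'(r)^\circ L\big\|\leq o(1)\,m+C\eta.
\]
The matrix $\Phi'(r)^\circ$ lies in $\mathbb S(V)$ and anticommutes with $J$. By (b), the left side is at least a fixed positive multiple of $\|\Phi'(r)^\circ\|$. Hence $m\leq C\eta$ for small $\delta$. On the other hand, $D(r)^\circ=-\int_\tau^rx\,(\Phi')^\circ$, so $\eta\leq C\delta m$. Therefore $m=0$ for small $\delta$.

\subsection{Summary of the Proof}

\begin{proof}[Proof of Lemma~\ref{lem:propagate}]
If $\tau<t_x$, then $\tau$ is either the left endpoint of a gap or a limit of larger points of $\cS$. Subsections~\ref{sub:gap} and~\ref{sub:limit} contradict the maximality of $\tau$ in these two cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cut}]
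Differentiability is Lemma~\ref{lem:force}. By Theorem~\ref{th:rank}, the moving clusters are singletons and the range of the increment is the coordinate subspace $\R^\cA$. The increment is singular and has trace $t-s>0$, so $\cA$ is proper and nonempty.

By \eqref{eq:range}, $L(t)\R^\cA=\R^\cA$, so the symmetric matrix $L(t)$ commutes with $J$. By Lemma~\ref{lem:propagate}, so do $Q-P$ and $P-\Phi(t)$. For $i\in\cA$ and $j\notin\cA$ we conclude that $Q_{ij}=P_{ij}=\Phi_{ij}(t)$ and $\Lambda_{ij}=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pd}]
No copies are fused, by Theorem~\ref{th:rank}. A singular increment would then disconnect the graph, by Theorem~\ref{th:cut}. For the last claim, Lemma~\ref{lem:lower} gives
\[
0\preceq\Lambda-Q^{-1}\preceq hh^\T+\bxi'(Q).
\]
Hence $(\Lambda-Q^{-1})_{ij}^2\leq(\xi_{ii}'(1)+h_i^2)(\xi_{jj}'(1)+h_j^2)$, and the stated condition forces $\Lambda_{ij}\neq0$.
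\end{proof}

\section{Fusion at the Top of the Support}\label{sec:top}

In this section we prove Theorems~\ref{th:generic}--\ref{th:pure}. If $P\neq0$, we can apply \eqref{eq:range} with $s=0$ and $r=t=t_x$. Since $Q=D(t_x)+P$, this gives
\begin{equation}\label{eq:top}
Q\diag(c)\ran P=\ran P.
\end{equation}

\subsection{Generic Constraints}

\begin{proof}[Proof of Theorem~\ref{th:generic}]
Suppose that $V=\ran P$ is neither $\{0\}$ nor $\R^n$, and let $V^*=\diag(c)V$. Each copy has two nonzero coefficients, so \eqref{eq:similar} determines $\kappa$ and $|\lambda|$ for every similar pair. By \eqref{eq:ratios} and Theorem~\ref{th:rank}, only finitely many pairs $(V,V^*)$ arise as $Q$ varies.

For each such pair, the condition $QV^*\subseteq V$ from \eqref{eq:top} defines an affine subspace of the symmetric matrices with unit diagonal. Suppose that it is the whole space. Taking $Q=I$ gives $V^*=V$. Then $V$ is invariant under $E_{ij}+E_{ji}$ for all $i\neq j$, where the $E_{ij}$ are the matrix units.

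For distinct $i,j,k$ we have $(E_{ij}+E_{ji})(E_{jk}+E_{kj})=E_{ik}$. If $n\geq3$, these matrices generate all $n\times n$ matrices, which is a contradiction. If $n=2$, then $V$ is spanned by $(1,\pm1)$, and $V^*=V$ gives $c_1=c_2$. So $\kappa=|\lambda|=1$, which is the excluded case.
\end{proof}

\subsection{Identical Copies}

\begin{proof}[Proof of Theorem~\ref{th:equitable}]
(a) If $\ran P=V$, all copies are awake, and $v_i=v_j$ within each block. The same holds for the vectors \eqref{eq:w}, so $c$ is constant on blocks and has no zero entry. Now \eqref{eq:top} reads $QV=V$.

\medskip\noindent(b) Let $\Pi$ be the orthogonal projection onto $V^\perp$. With $d_{ij}=e_i-e_j$, and summing over the blocks $C$,
\[
\Pi=\sum_C\frac1{|C|}\sum_{i<j\in C}d_{ij}d_{ij}^\T.
\]
Put $\alpha=\langle\Pi,P\rangle$ and $\gamma=\langle\Pi,P^2\rangle$. We must show that $\alpha=0$. Comparing each term with $\xi'$ at $(P_{ii}+P_{jj})/2$ gives
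\[
d_{ij}^\T\Xi d_{ij}=\xi'(P_{ii})+\xi'(P_{jj})-2\xi'(P_{ij})\leq\xi''(1)\,d_{ij}^\T Pd_{ij}+\tfrac14\xi'''(1)(P_{ii}-P_{jj})^2.
\]
Since $P_{ii}-P_{jj}=(e_i+e_j)^\T Pd_{ij}$, the Cauchy--Schwarz inequality bounds its square both by $4d_{ij}^\T Pd_{ij}$ and by $2|Pd_{ij}|^2$. We also have $Q\Pi Q\preceq\eps^2\Pi$. Pairing \eqref{eq:lower} with $\Pi$, we obtain
\begin{equation}\label{eq:contract}
\alpha+\frac{\gamma}{\tr(Q-P)}\leq\eps^2\langle\Pi,\Xi\rangle\leq\eps^2\xi''(1)\,\alpha+\eps^2\xi'''(1)\min\Big(\alpha,\frac\gamma2\Big).
\end{equation}
If $\eps^2(\xi''(1)+\xi'''(1))<1$, this forces $\alpha=0$.

\medskip\noindent(c) Apply \eqref{eq:upper} with $Y=(Q-P)/2$. On the left side, each off-diagonal entry contributes a nonnegative amount by convexity, and the $i$th diagonal entry contributes at least $\xi(Y_{ii})$. Hence
\[
\beta^2\sum_i\xi_0\Big(\frac{1-P_{ii}}2\Big)\leq n\Big(\log2-\frac12\Big).
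\]
So $P_{ii}\to1$ as $\beta\to\infty$, uniformly in the constraint, the field and the minimizer. Choose $\beta_0$ so that, for $\beta\geq\beta_0$ and all $i$,
\[
P_{ii}>0,\qquad\tr(Q-P)\leq\frac{2\xi_0''(1)}{\xi_0'''(1)},\qquad\xi_0''(1)\leq(1+\delta)\,\xi_0''(P_{ii}).
\]

If $\eps^2\xi''(1)<1$, then $\eps^2\xi'''(1)\gamma/2\leq\gamma/\tr(Q-P)$, and \eqref{eq:contract} gives $\alpha=0$. Thus $P$ is a positive multiple of $\one\one^\T$.

Conversely, suppose that $P=q\one\one^\T$. Let $e\perp\one$ be a unit vector with $Qe=\eps e$. Then $(Q-P)^{-1}e=e/\eps$ and $K(t_x)=\xi''(q)\one\one^\T$. The last part of Lemma~\ref{lem:upper} with $Y=ee^\T$ gives $\eps^2\xi''(q)\leq1$. Hence $\eps^2\xi''(1)\leq1+\delta$.
\end{proof}

\subsection{Pure Models}

\begin{proof}[Proof of Theorem~\ref{th:pure}]
Let $A=Q\diag(b_1,\dots,b_n)$. Inequality \eqref{eq:lower} gives $P\preceq pAP^{\odot(p-1)}A^\T$. By Proposition~\ref{prop:minors}, the sum $m_2(P)$ of the $2\times2$ principal minors satisfies
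\[
m_2(P)\leq p^2(p-1)(s_1s_2)^2\,m_2(P).
\]
So $m_2(P)=0$, and $\rank P\leq1$.

It follows that $F(Q)$ is the minimum of $\sC$ over paths that have the form $q\mapsto q\,aa^\T$, $0\leq q\leq q_x$, up to the top of the support. We normalize $a^\T Q^{-1}a=1$, so that $Q-P\succ0$ means $q_x<1$. We use $q$ as the parameter, and put $d(q)=\int_q^1x$ and $b(a)=\sum_jb_ja_j^p$. Then
\[
D(q)=Q-(1-d(q))aa^\T,\qquad a^\T L(q)a=\frac1{d(q)},\qquad\det(Q-P)=(1-q_x)\det Q.
\]
Substituting in \eqref{eq:cs2},
\[
2\sC=\log\det Q+\sum_{i,j}b_ib_jQ_{ij}^p+\Big[\log(1-q_x)+\int_0^{q_x}\frac{dq}{d(q)}-b(a)^2\int q^p\,d\mu\Big].
\]
The bracket is nonincreasing in $b(a)\geq0$, and strictly decreasing unless $\mu=\delta_0$. By the one-copy Crisanti--Sommers formula \cite{Ta}, which is Theorem~\ref{th:ko} for $n=1$, its minimum over $\mu$ is $2F_p(b(a))-b(a)^2$. Minimizing over $a$ gives the formula for $F(Q)$.

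The bracket vanishes when $\mu=\delta_0$. If $F_p(b_*)<b_*^2/2$, a minimizer must therefore have $\mu\neq\delta_0$. Then $P\neq0$ and $b(a)=b_*$.
\end{proof}

\appendix
\section{Elementary Facts About Hadamard Products}\label{app}

The first fact is an elementary case of the Kneser type theorem for coordinatewise products of subspaces in \cite{MZ}.

\begin{prop}[Rank of a Hadamard Product]\label{prop:rank}
Let $K$ be the Gram matrix of $w_1,\dots,w_n$, and let $Z\succeq0$ have range $V$. Then
\[
\ran(K\odot Z)=\spn\{\diag(c)y\mid c\in\ran K,\ y\in V\}.
\]
Suppose also that $w_i\neq0$ whenever $Z_{ii}>0$. Then $\rank(K\odot Z)\geq\rank Z$. If equality holds, then $\ran(K\odot Z)=\diag(c)V$ for every $c\in\ran K$ that is nonzero wherever $w_i\neq0$. In that case, $V$ and $\ran(K\odot Z)$ are invariant under the coordinate projection onto each parallel class.
\end{prop}

\begin{proof}
Write $K=\sum_kc^k(c^k)^\T$, where the $c^k$ span $\ran K$. Then $K\odot Z=\sum_k\diag(c^k)Z\diag(c^k)$. The range of a sum of positive semidefinite matrices is the sum of their ranges, which gives the first claim.

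The elements of $\ran K$ are the vectors $(\langle w_i,\omega\rangle)_i$. A generic $\omega$ gives a vector $c$ with no zero on $B=\{i\mid w_i\neq0\}$. For any such $c$, the map $\diag(c)$ is injective on $V\subseteq\R^B$. This proves the inequality, and in the equality case $\ran(K\odot Z)=\diag(c)V$.

In that case, $V$ is invariant under multiplication by $(c_i'/c_i)_{i\in B}$ for every $c'\in\ran K$. The vectors $w_i/c_i$ are equal within a parallel class and differ between classes. For generic $c'$, the numbers $c_i'/c_i$ have the same property. The projection onto each class is then a polynomial in this multiplication operator, so it preserves $V$. It commutes with $\diag(c)$, so it also preserves $\diag(c)V$.
\end{proof}

\begin{prop}[Sums of Principal Minors]\label{prop:minors}
For $Z\succeq0$, let $m_2(Z)=\sum_{i<j}(Z_{ii}Z_{jj}-Z_{ij}^2)$. Then $m_2$ is nondecreasing, and it vanishes exactly on matrices of rank at most one. If $s_1,s_2$ are the two largest singular values of $A$, then $m_2(AZA^\T)\leq(s_1s_2)^2m_2(Z)$. If $Z_{ii}\leq1$ for all $i$, then $m_2(Z^{\odot k})\leq k\,m_2(Z)$ for every integer $k\geq1$.
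\end{prop}

\begin{proof}
The number $m_2(Z)=\tr(\wedge^2Z)$ is the second elementary symmetric function of the eigenvalues of $Z$. This gives the first two claims. The third follows from $\wedge^2(AZA^\T)=(\wedge^2A)(\wedge^2Z)(\wedge^2A)^\T$, since $\wedge^2A$ has operator norm $s_1s_2$. For the last claim, apply $y^k-z^k\leq k(y-z)$, valid for $0\leq z\leq y\leq1$, to $y=Z_{ii}Z_{jj}$ and $z=Z_{ij}^2$.
\end{proof}

\end{document}
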